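# A competing statistic with the optimal error exponent in monotone exponential family regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tests for the value of a monotone regression function at a point, when the response follows a one-parameter exponential family with mean in a fixed compact interval. We study the Kullback–Leibler distance from the isotonic fit to the null hypothesis. Take any test whose power is bounded away from zero at all monotone alternatives at distance $t$ or more from the null, where $t$ exceeds a large multiple of $\log n$. We show that the distance test has no larger type I error at every null function, and has power close to one at a distance only slightly larger than $t$. This is a finite sample result that needs neither smoothness nor a design density.

If the regression function behaves locally like a power and the design density is positive and continuous at the point, the statistic is also asymptotically pivotal, given the power. As the error level tends to zero subexponentially, its confidence intervals are asymptotically shorter than the likelihood ratio, $L_2$, score and Wald sets. When the derivative is nonzero, the likelihood ratio method then needs at least 31% more observations to match their length.

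*Key words and phrases:* competing statistics, error exponent, greatest convex minorant, isotonic regression, Kullback–Leibler divergence

## 1 Introduction and Background

The isotonic estimator of a regression function needs no tuning parameter, but its limit distribution involves a derivative that is hard to estimate. Banerjee and Wellner (2001) found, for current status data, that this nuisance parameter disappears from the limit of the likelihood ratio statistic; see also Banerjee (2007) and Groeneboom and Jongbloed (2015). Other statistics share this property. Theorem 1 of Banerjee (2006) gives the null limits of the likelihood ratio, residual sum of squares, $L_2$, score and Wald statistics in exponential family regression, when the first nonvanishing derivative has order $m$. That paper leaves open which of them is best.

Our goal is to add to this list a statistic that has a limit theorem of the same kind and is optimal among *all* tests when error probabilities are small. Theorem 1 below proves the optimality in finite samples, simultaneously for all monotone functions with values in a fixed compact interval. Theorem 2 returns to Banerjee's setting. It gives the limit distribution and its exact tail exponent, and shows that each earlier statistic is strictly less efficient at small levels, for every $m$.

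The closest earlier comparison is that of Banerjee and Wellner (2005), who derived limits of score, Wald and likelihood ratio statistics under local alternatives and compared their power by simulation. Deng, Han and Zhang (2021) introduced a further pivot and treated the likelihood ratio under higher order flatness. Mallick, Sarkar and Kuchibhotla (2023) extended the limit theory of the estimator to general local shapes. Han and Kato (2022) proved Berry–Esseen bounds for the estimator, and Gao, Xiong and Zhao (2018) obtained moderate deviations for Grenander-type estimators. In Gaussian models, Cai, Low and Xia (2013) constructed intervals whose length is optimal at each monotone function up to a constant factor. Menéndez, Rueda and Salvador (1992) and Wei, Wainwright and Guntuboyina (2019) showed, under other criteria, that likelihood ratio tests between cones can be suboptimal.

The principle that a divergence evaluated at an estimate gives optimal error exponents is due to Hoeffding (1965) in the multinomial case. Comparing tests at slowly decreasing levels follows Kallenberg (1983). The difficulty here is that the fit has $n$ parameters, while the exponent may be of order $\log n$ or smaller. We handle this with a joint deviation inequality for several coordinates of the fit (Lemma 2), combined with geometric binning in the manner of Birgé (1987). Martingale bounds for a single coordinate are classical; see Zhang (2002).

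### 1.1 Conditionally parametric response models and their estimates

Let $p(y,\theta)=\exp[\theta T(y)-B(\theta)]h(y)$, where $\theta$ ranges over an open interval $\Theta$ and $B''>0$. Write $H=(B')^{-1}$. Given the covariates, the responses are independent, and the response at $x$ has density $p(\cdot,H(\mu(x)))$. The regression function $\mu$ is nondecreasing, with values in a fixed compact interval $\mathcal I=[\underline\eta,\overline\eta]\subset B'(\Theta)$. Positive constants $c,C,C_0,C_1$ depend only on $B$ and $\mathcal I$, and $c,C$ may change from line to line.

The $n$ covariates are distinct and differ from the point of interest $x_0$. We label them in increasing order, and $k$ of them lie below $x_0$. Put $T_i=T(Y_i)$, with mean $\mu_i$. Let $\mathcal M$ be the set of nondecreasing vectors in $\mathcal I^n$. For $\eta_0\in\mathcal I$, the hypothesis $\mu(x_0)=\eta_0$ corresponds to
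$$\mathcal M_0=\{\mu\in\mathcal M:\ \mu_i\le\eta_0\text{ for }i\le k,\ \ \mu_i\ge\eta_0\text{ for }i>k\}.$$

The Kullback–Leibler divergence between the laws with means $a$ and $b$ is $K(a,b)=\int_b^a(H(v)-H(b))\,dv$. It is convex in $a$, and it increases when either argument moves away from the other. We have
$$\log\frac{p(y,H(a))}{p(y,H(b))}=K(a,b)+(H(a)-H(b))(T(y)-a).\tag{1}$$
For $a,b\in\mathcal I$ and $0<\gamma<1$,
$$c(a-b)^2\le K(a,b)\le C(a-b)^2,\qquad K(b+(1-\gamma)(a-b),b)\ge(1-C\gamma)K(a,b).\tag{2}$$
For vectors we write $K(\nu,\mu)=\sum_iK(\nu_i,\mu_i)$.

**The two fits:** Let $\hat\mu$ be the isotonic regression of $(T_i)$. Its cumulative residuals satisfy
$$E_j:=\sum_{i\le j}(T_i-\hat\mu_i)\ge0,\quad\text{with equality if }j\in\{0,n\}\text{ or }\hat\mu_j<\hat\mu_{j+1}\tag{3}$$
(Robertson, Wright and Dykstra, 1988). To obtain the fit $\hat\mu^\eta$ under the constraint $\mu(x_0)=\eta$, isotonize the two sides of $x_0$ separately. Then take the minimum with $\eta$ on the left and the maximum with $\eta$ on the right. The maximum likelihood estimates of the natural parameter are $\hat\psi=H(\hat\mu)$ and $\hat\psi^\eta=H(\hat\mu^\eta)$.

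### 1.2 The competing statistics and a new competitor

Put $\theta=H(\eta)$. We sort the statistics of Banerjee (2006) into five types.

- **Type D:** the likelihood ratio statistic $2\log\lambda_n(\eta)$, and $\mathrm{RSS}(\eta)/B''(\theta)$, where $\mathrm{RSS}(\eta)=\sum(T_i-\hat\mu_i^\eta)^2-\sum(T_i-\hat\mu_i)^2$.
- **Type T:** $\sum(\hat\mu_i-\hat\mu^\eta_i)^2/B''(\theta)$ and $\sum(\hat\psi_i-\hat\psi^\eta_i)^2B''(\theta)$, and their versions with $B''(\hat\psi_i)$ in place of $B''(\theta)$.
- **Type S:** the score statistic $S_{n,2}=\sum(\hat\psi_i-\hat\psi_i^\eta)(T_i-\hat\mu_i^\eta)$.
- **Type V:** the score statistic $-S_{n,1}=\sum(\hat\psi_i-\hat\psi_i^\eta)(T_i-\hat\mu_i)$.
- **Type W:** the Wald statistic, a power of $|\hat\mu_k-\eta|$ that is normalized in Section 2.

Terms with $\hat\mu_i=\hat\mu_i^\eta$ count as zero. A statistic with any other undefined term is set to $+\infty$. We always reject for large values.

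For $\nu\in\mathcal M$ define
$$\Delta(\nu)=2\min_{\mu\in\mathcal M_0}K(\nu,\mu)=2\sum_{i\le k}K(\nu_i\vee\eta_0,\eta_0)+2\sum_{i>k}K(\nu_i\wedge\eta_0,\eta_0).$$
Call the two terms $\Delta^+(\nu)$ and $\Delta^-(\nu)$. At most one of them is nonzero. An index with a nonzero summand is a *violation* of $\nu$.

Let $\bar\mu$ be $\hat\mu$ clipped to $\mathcal I$. Our statistic is
$$\hat\Delta_n=\Delta(\bar\mu).$$
We write $\hat\Delta_n(\eta)$ when the hypothesized value is $\eta$. A single unconstrained fit gives it for every $\eta$.

### 1.3 Relevant stochastic processes and derived functionals

Let $z$ be continuous with $z(0)=0$. Its domain is either a compact interval with $0$ in its interior, or $\mathbb R$, in which case we require $z(u)/|u|\to\infty$.

Let $g$ be the left derivative of the greatest convex minorant of $z$. Let $y$ be the slope obtained by taking minorants separately on $u\le0$ and $u\ge0$. Put $g^0=y\wedge0$ for $u\le 0$ and $g^0=y\vee0$ for $u>0$. For $m>0$ put
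$$c_m=\int_0^1(1-u^m)^2du=\frac{2m^2}{(m+1)(2m+1)}.$$
Define
$$\mathcal K(z)=\int_{u<0}g_+^2+\int_{u>0}g_-^2,\qquad\mathcal T(z)=\int(g-g^0)^2,\qquad\mathcal V(z)=\int g^0(g-g^0),$$
$$\mathcal S=\mathcal T+\mathcal V,\qquad\mathcal D=\mathcal T+2\mathcal V,\qquad\mathcal W(z)=c_m|g(0)|^{2+1/m}.$$
Each statistic $Q_n$ of Section 1.2 is paired with the functional $\mathcal Q$ bearing the letter of its type, and $\hat\Delta_n$ is paired with $\mathcal K$.

For $\Gamma>0$ and $M\ge1$, call $z$ *$(\Gamma,M)$-confined* if its domain contains $[-M,M]$ and
$$z\ge-\Gamma,\qquad z(\pm1)\le\Gamma,\qquad z(u)\ge(2\Gamma+1)|u|\ \text{ for }|u|\ge M.$$

**Lemma 1.** *(i) Let $L(s)=\int_{u<0}(y-s)_+$ and $R(s)=\int_{u>0}(s-y)_+$. The roots of $L=R$ form the interval $[g(0),g(0+)]$. For any root $s$, we have $g=y\wedge s$ on the left and $g=y\vee s$ on the right. If $s\ge0$, then*
$$\mathcal K=\int_{u<0}(y_+\wedge s)^2,\qquad\mathcal T=\mathcal K+\int_{u>0}(s-y_+)_+^2,\qquad\mathcal V=\int_{u>0}y_+(s-y)_+.\tag{4}$$
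*Symmetric formulas hold if $s\le0$. In particular $\mathcal K\le\mathcal T\le\mathcal S\le\mathcal D$.*

*(ii) On $C[-M,M]$ the functionals $\mathcal K,\mathcal T,\mathcal V$ are continuous. The functional $\mathcal W$ is continuous at each $z$ with $g(0)=g(0+)$.*

*(iii) If $z$ is $(\Gamma,M)$-confined and $|v|\le2\Gamma+1$, then restricting $z(u)-vu$ to $[-M,M]$ changes none of the functionals.*

The proof is in the appendix.

Put $f(u)=\operatorname{sgn}(u)|u|^m$ and $F(u)=\int_0^uf$. Let $\mathbb X_m=F+W$, where $W$ is standard two-sided Brownian motion. By Brownian scaling, the values of $\mathcal D,\mathcal T,\mathcal S,-\mathcal V$ at $\mathbb X_m$ have the laws of Banerjee's $\mathbb D_m,\mathbb T_m,\mathbb M_{2,m},\mathbb M_{1,m}$. We write $\mathbb K_m=\mathcal K(\mathbb X_m)$.

## 2 Optimality, limit distributions and methodological implications

We first hold the design fixed. For $\mu\in\mathcal M_0$ and $t>0$, let
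$$J_\mu(t)=\inf\{K(\nu,\mu):\ \nu\in\mathcal M,\ \Delta(\nu)\ge t\},$$
with $\inf\emptyset=\infty$. Note that $J_\mu(t)\ge t/2$.

Consider all $\nu\in\mathcal M$ with $K(\nu,\mu)\le2J_\mu(t)$. Let $N^*$ be their largest number of violations, and let $s^*$ be the supremum of $|\nu_i-\eta_0|$ over their violations (zero if there are none). Set
$$\rho_\mu(t)=N^*(s^*)^2/t\ \le\ Cn/t.$$

**Theorem 1.** *There is a constant $C$, depending only on $B$ and $\mathcal I$, such that the following hold for every $n$ and every design.*

*(a) For every $\nu\in\mathcal M$, $\ E_\nu(\Delta(\nu)-\hat\Delta_n)_+^2\le C\Delta(\nu)$.*

*Now let $\mu\in\mathcal M_0$, $0<\epsilon\le1/2$ and $0<\beta<1$, and suppose that*
$$t\ge\frac C{\epsilon^2}\Big\{\frac1\beta+\log\frac1\epsilon\,\log\frac{1+\rho_\mu(t)}\epsilon\Big\}.\tag{5}$$

*(b) The null distribution satisfies*
$$P_\mu\big(\hat\Delta_n\ge(1+\epsilon)t\big)\le e^{-J_\mu(t)},\qquad P_\mu\big(\hat\Delta_n\ge(1-\epsilon)t\big)\ge e^{-(1+\epsilon)J_\mu(t)}.$$

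*(c) Let $\varphi$ be any test with $E_\nu\varphi\ge\beta$ for all $\nu\in\mathcal M$ with $\Delta(\nu)\ge t$. Then the test $\varphi^*=1\{\hat\Delta_n\ge(1+\epsilon)t\}$ satisfies*
$$E_\mu\varphi^*\le E_\mu\varphi.$$
*Moreover, $E_\nu\varphi^*\ge1-C/(\epsilon^2t)$ for all $\nu\in\mathcal M$ with $\Delta(\nu)\ge(1+2\epsilon)t$.*

For fixed $\epsilon$ and $\beta$, condition (5) holds for all $\mu\in\mathcal M_0$ at once when $t$ exceeds a large multiple of $\log(n+1)$. Flat stretches, kinks and jumps are allowed, and $t$ may be of order $n$. The rival $\varphi$ may be built with full knowledge of $\mu$, which $\varphi^*$ does not use.

For the limit theory we use Wright's (1981) form of the smoothness condition. It includes the case where the first nonvanishing derivative has order $m$.

**Assumption A.** The pairs $(X_i,Y_i)$ are i.i.d. The covariate density is continuous at $x_0$, with value $p_0>0$ there. The value $\eta_0=\mu(x_0)$ is interior to $\mathcal I$. For some real $m>0$ and $A>0$,
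$$\mu(x)-\eta_0\sim A\operatorname{sgn}(x-x_0)|x-x_0|^m\quad\text{as }x\to x_0.$$

Put $\sigma^2=B''(H(\eta_0))$. We give the Wald statistic the advantage of knowing the nuisance parameters, and define it as $c_mnp_0A^{-1/m}\sigma^{-2}|\hat\mu_k-\eta|^{2+1/m}$. For a sequence $t_n$, put
$$\delta_n=\Big(\frac{A^{1/m}\sigma^2t_n}{np_0}\Big)^{m/(2m+1)}.$$
Finally, let $\kappa_m=(1+\xi)^2/2$, where $\xi$ is the positive root of
$$\xi^{1+1/m}\{2m+1+(m+1)\xi\}=m.\tag{6}$$
In particular $\kappa_1=9/8$.

**Theorem 2.** *Suppose that Assumption A holds.*

*(a) At $\eta=\eta_0$, all the statistics $Q_n$ converge jointly in distribution to the variables $\mathcal Q(\mathbb X_m)$. In particular $\hat\Delta_n\to_d\mathbb K_m$. The law of $\mathbb K_m$ is continuous and depends only on $m$.*

*(b) If $t_n\to\infty$ and $t_n=o(n)$, then*
$$\lim_{n\to\infty} t_n^{-1}\log P(\hat\Delta_n\ge t_n)=\lim_{t\to\infty}t^{-1}\log P(\mathbb K_m\ge t)=-\kappa_m.$$

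*(c) For each of the types D, S, T and W there is $\kappa'\in(0,\kappa_m)$, depending only on the type and on $m$, such that for all such $t_n$,*
$$\liminf_{n\to\infty} t_n^{-1}\log P(Q_n(\eta_0)\ge t_n)\ge-\kappa',\qquad\liminf_{t\to\infty}t^{-1}\log P(\mathcal Q(\mathbb X_m)\ge t)\ge-\kappa'.$$
*For $m=1$ one can take $\kappa'=29/34,\ 31/30,\ 259/240$ and $1/2$, respectively.*

*(d) Let $\alpha_n\to0$ with $t_n=\log(1/\alpha_n)=o(n)$. For each statistic form the set $\{\eta\in\mathcal I:Q_n(\eta)\le q_n\}$, where $q_n$ is the $(1-\alpha_n)$ quantile of $\mathcal Q(\mathbb X_m)$.*

- *For $\hat\Delta_n$ the set is an interval. It misses $\eta_0$ with probability $\alpha_n^{1+o(1)}$, and its length is $\{2(c_m\kappa_m)^{-m/(2m+1)}+o_p(1)\}\delta_n$.*
- *For types D, S, T and W the set has Lebesgue measure at least $\{2(c_m\kappa')^{-m/(2m+1)}-o_p(1)\}\delta_n$.*
- *For type V its measure divided by $\delta_n$ tends to infinity in probability.*

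For the older statistics, part (a) is Banerjee's result, with $m$ allowed to be any positive real number.

**Methodological consequences:** At a fixed level, inverting $\hat\Delta_n$ with a quantile of $\mathbb K_m$ gives an asymptotically exact interval for $\mu(x_0)$. Neither $A$ nor $p_0$ has to be estimated. By part (b), this calibration remains correct on the logarithmic scale at every level $e^{-o(n)}$. By part (d), a competitor needs asymptotically at least $\kappa_m/\kappa'$ times as many observations to give equally short sets at small levels. Decreasing regression functions are covered by reversing the covariate.

## 3 Some numerical comparisons

Table 1 evaluates Theorem 2(d) for $m=1$. Its entries are proved lower bounds, rounded down. No simulation is involved.

*Table 1: Asymptotic cost of each method relative to $\hat\Delta_n$, for $m=1$ and $\alpha_n\to0$.*

| Method | $\kappa'$ | Ratio of lengths, at least | Ratio of sample sizes, at least |
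|---|---|---|---|
| $L_2$ statistics | 259/240 | 1.013 | 1.042 |
| Score $S_{n,2}$ | 31/30 | 1.028 | 1.088 |
| Likelihood ratio, RSS | 29/34 | 1.096 | 1.318 |
| Wald, nuisance parameters known | 1/2 | 1.310 | 2.250 |

Theorem 1 also gives explicit exponents where Assumption A fails. Let $\mu\equiv\eta_0$, an interior point of $\mathcal I$. If $\Delta^+(\nu)\ge t$, then $2K(\nu_k,\eta_0)\ge t/k$, so monotonicity gives $2K(\nu,\mu)\ge nt/k$. A constant $\nu$ attains this bound when $t/k$ is small. Treating $\Delta^-$ in the same way, we get
$$J_\mu(t)=\frac{nt}{2\max(k,n-k)}\qquad\text{for small }t/n.$$

## 4 Concluding discussion

Formula (4) explains the ranking. On a noiseless monotone alternative, the functionals $\mathcal K,\mathcal T,\mathcal S$ and $\mathcal D$ coincide. The last three also respond to a downward jump at $x_0$ between the two one-sided fits. Noise can produce such a jump, but no monotone regression function has one. The extra terms therefore thicken the null tail without improving the worst-case separation to first order.

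Our comparisons concern small error probabilities, and we do not claim a ranking at a fixed level such as 5%. The quantiles of $\mathbb K_m$ depend on $m$, as do those of the earlier pivots. We have not tried to optimize the lower limit (5), and we have not treated unimodal or U-shaped functions.

## 5 Proofs of the theorems

### 5.1 Proof of Theorem 1

We begin with the joint deviation inequality. Fix a finite set of levels $G\subset\mathcal I$ and indices $i_1<\dots<i_d$. Put $i_0=0$ and $i_{d+1}=n+1$.

Let $\hat\tau_l$ be the largest element of $G\cup\{-\infty\}$ not exceeding $\hat\mu_{i_l}$. For a nondecreasing sequence $\tau=(\tau_1,\dots,\tau_d)$ in $G\cup\{-\infty\}$, put $\tau_0=-\infty$ and define $\nu^\tau\in\mathcal M$ by
$$\nu^\tau_i=\mu_i\vee\tau_l\quad\text{for }i_l\le i<i_{l+1}.$$

**Lemma 2.** *For every $\mu\in\mathcal M$, every such $\tau$ and every $0<\gamma<1$,*
$$P_\mu(\hat\tau=\tau)\le\gamma^{-d}\exp\{-(1-\gamma)K(\nu^\tau,\mu)\}.$$

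**Proof.** Write $\nu=\nu^\tau$, and let $\ell(\nu)=\log(dP_\nu/dP_\mu)$. We work on the event $\{\hat\tau=\tau\}$.

Whenever $\tau_l>\tau_{l-1}$, the first index $a_l$ with $\hat\mu_{a_l}\ge\tau_l$ lies in $(i_{l-1},i_l]$. Obtain $\tilde\nu$ from $\nu$ by starting each such level $\tau_l$ at $a_l$ instead of $i_l$. Then $\tilde\nu\ge\nu\ge\mu$.

The weights $w_i=H(\tilde\nu_i)-H(\mu_i)$ are nonnegative. Because $\mu$ is nondecreasing, $w_{i+1}>w_i$ can occur only if $i+1$ is one of the $a_l$, and then $E_i=0$ by (3). Summation by parts gives
$$\sum_iw_i(T_i-\hat\mu_i)=\sum_{i<n}(w_i-w_{i+1})E_i\ge0.$$
Also $\hat\mu_i\ge\tilde\nu_i$ whenever $w_i>0$. Hence (1) yields $\ell(\tilde\nu)\ge K(\tilde\nu,\mu)\ge K(\nu,\mu)$.

On the other hand, $\ell(\tilde\nu)\le\ell(\nu)+U$, where $U=\sum_{l=1}^dU_l$ and
$$U_l=\max_{i_{l-1}<a\le i_l}\ \sum_{a\le i<i_l}\log\frac{p(Y_i,H(\mu_i\vee\tau_l))}{p(Y_i,H(\nu_i))}\ \ge 0.$$
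The $U_l$ involve disjoint sets of observations. Under $P_\nu$, each $e^{U_l}$ is the maximum of a nonnegative martingale with mean one, so $P_\nu(U_l\ge x)\le e^{-x}$. With $\lambda=1-\gamma$, it follows that $E_\nu e^{\lambda U}\le\gamma^{-d}$.

The variable $U$ is nondecreasing in every $T_i$, and the family is stochastically increasing in its mean. So the same bound holds under $P_\mu$. Since $e^{\lambda x}\le1-\lambda+\lambda e^x$,
$$E_\mu e^{\lambda(\ell(\nu)+U)}\le(1-\lambda)E_\mu e^{\lambda U}+\lambda E_\nu e^{\lambda U}\le\gamma^{-d}.$$
We have shown that $\ell(\nu)+U\ge K(\nu,\mu)$ on $\{\hat\tau=\tau\}$, so Markov's inequality finishes the proof. □

The next lemma lets a small increase of the threshold pay for a small loss in the exponent.

**Lemma 3.** *There are $c$ and $C_0$ such that $J_\mu((1+C_0\gamma)t)\ge(1+\gamma)J_\mu(t)$ whenever $\mu\in\mathcal M_0$, $0<\gamma\le c$ and $t\ge1/\gamma$.*

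**Proof.** Let $\nu\in\mathcal M$ have $\Delta(\nu)\ge(1+C_0\gamma)t$. By symmetry, assume $\Delta(\nu)=\Delta^+(\nu)$. Put $q=\lfloor1/\gamma\rfloor$, and construct $\nu'\in\mathcal M$ as follows.

1. Divide the violations into residue classes modulo $q$. Delete the class with the largest sum of $K(\nu_i,\mu_i)$.
2. Move the surviving values to the right, in order, so that they fill consecutive indices ending at $k$. At all earlier indices put $\nu'_i=\mu_i$.
3. Contract the surviving values towards $\eta_0$ by the factor $1-1/q$.
4. For $i>k$ put $\nu_i'=\mu_i\vee\{\eta_0+(1-1/q)(\nu_k-\eta_0)\}$.

Steps 2 and 3 bring each surviving value and its null mean closer together. So the part of $K(\nu,\mu)$ with $i\le k$ is multiplied by at most $1-1/q$.

For $i>k$ we have $\mu_i\le\nu_i'\le(1-1/q)(\mu_i\vee\nu_k)+\mu_i/q$, and also $K(\mu_i\vee\nu_k,\mu_i)\le K(\nu_i,\mu_i)$. Convexity gives the same factor on this side. Thus $K(\nu',\mu)\le(1-\gamma)K(\nu,\mu)$.

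The summands of $\Delta^+(\nu)$ are monotone and bounded, so the deleted class contributes at most $\Delta(\nu)/q+C$. By (2),
$$\Delta(\nu')\ge(1-C\gamma)\Delta(\nu)-C\ge t$$
for suitable $C_0$ and $c$, because $\gamma t\ge1$. Therefore $J_\mu(t)\le(1-\gamma)K(\nu,\mu)$, and we take the infimum over $\nu$. □

**Proof of part (a).** Write $\Delta=\Delta(\nu)$. We may assume that $\Delta=\Delta^+(\nu)\ge1$. For $i\le k$ put $w_i=(H(\nu_i)-H(\eta_0))_+$, a nondecreasing sequence. Convexity of $v\mapsto K(v\vee\eta_0,\eta_0)$ gives
$$\hat\Delta_n\ge\Delta+2\sum_{i\le k}w_i(\bar\mu_i-\nu_i).$$
Summation by parts and (3) give $\sum_{i\le k}w_i(T_i-\hat\mu_i)\le w_kE_k$. Hence
$$\Delta-\hat\Delta_n\le-2\sum_{i\le k}w_i(T_i-\nu_i)+2w_kV,\qquad V:=E_k+\sum_{i\le k}(\hat\mu_i-\overline\eta)_+.\tag{7}$$
By (2), the first term has second moment at most $C\Delta$.

For any $s\le\overline\eta$,
$$V\le\max\Big\{\max_{a\le k}\sum_{i=a}^k(T_i-s),\ \max_{j\ge k}\sum_{i=k+1}^j(s-T_i)\Big\}.\tag{8}$$
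Indeed, if $\hat\mu_k\ge s$, take the first $a$ with $\hat\mu_a\ge s$ and use $E_{a-1}=0$. Otherwise take the last $j$ with $\hat\mu_j<s$ and use $E_j=0$.

Put $b=\nu_k-\eta_0$, $r=b/(4\sqrt\Delta)$ and $s=\nu_k-r$. Let $\lambda=cr$, with $c$ so small that $\log E_\nu e^{\pm\lambda(T_i-\nu_i)}\le\lambda r$ for all $i$. For $i>k$ we then have $\log E_\nu e^{\lambda(s-T_i)}\le0$. For $i\le k$ we have
$$\log E_\nu e^{\lambda(T_i-s)}\le\lambda(\nu_i-\nu_k+2r)\le2\lambda r.$$
The middle expression is positive only if $\nu_i>\eta_0+b/2$, which holds for at most $C\Delta/b^2$ indices $i\le k$. So its positive parts sum to at most $C$.

The maximal inequality for exponential martingales, applied to (8), gives $P_\nu(V>x)\le Ce^{-\lambda x}$. Therefore $E_\nu(w_kV)^2\le Cb^2/r^2\le C\Delta$, and (7) proves part (a).

**Proof of parts (b) and (c).** The power bound in (c) follows from (a) and Markov's inequality. Write $J=J_\mu(t)$ and $\rho=\rho_\mu(t)$. If $J=\infty$, then $\hat\Delta_n<t$ always and the other claims are trivial, so assume $J<\infty$.

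Let $\gamma=\epsilon/C_1$, with $C_1$ large. We show that
$$P_\mu\big(\hat\Delta_n\ge(1+\epsilon)t\big)\le e^{-(1+\gamma)J}\le E_\mu\varphi.\tag{9}$$
For the first inequality we treat $\Delta^+(\bar\mu)$. The argument for $\Delta^-(\bar\mu)$ is symmetric.

*Localization.* Apply Lemma 2 with the single index $k$ and a single level $s\in\mathcal I$ exceeding $\eta_0+s^*$. By the definition of $s^*$, the resulting vector $\nu^\tau$ has $K(\nu^\tau,\mu)>2J$. Letting $s$ decrease gives
$$P_\mu(\bar\mu_k>\eta_0+s^*)\le\gamma^{-1}e^{-2(1-\gamma)J}.$$
Using the index $k-N^*$ and levels $s\downarrow\eta_0$ gives the same bound for the event that $\bar\mu$ has more than $N^*$ violations on the left. If the required level or index does not exist, the event in question is empty. From now on we work outside these two events.

*Rounding.* Put $d=\lceil\gamma^{-1}\log((1+\rho)/\gamma)\rceil$ and $\zeta=(1-\gamma)^d\le\gamma/(1+\rho)$. For $0\le l\le d$, take the levels and indices
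$$\eta_0+(1-\gamma)^ls^*,\qquad k+1-\lceil(1-\gamma)^lN^*\rceil.$$
Discard repetitions, levels outside $\mathcal I$ and indices below 1. This defines $\hat\tau$.

For $v>\eta_0$ let $N(v)=\#\{i\le k:\bar\mu_i\ge v\}$, so that $\Delta^+(\bar\mu)=2\int_{v>\eta_0} N(v)\,dK(v,\eta_0)$. Replace each $\bar\mu_i$ by its value at the nearest grid index not exceeding $i$, dropping the term if there is none. This replaces $N(v)$ by a number that is at least $(1-\gamma)N(v)-\zeta N^*$.

Now round the values down to the grid of levels. An excess over $\eta_0$ either was below $\zeta s^*$ or is multiplied by at least $1-\gamma$. By (2),
$$\Delta(\nu^{\hat\tau})\ge(1-C\gamma)\Delta^+(\bar\mu)-C\zeta N^*(s^*)^2\ge(1-C\gamma)\Delta^+(\bar\mu)-C\gamma t.$$
If $C_1$ is large, $\Delta^+(\bar\mu)\ge(1+\epsilon)t$ therefore implies $\Delta(\nu^{\hat\tau})\ge(1+4C_0\gamma)t$. Lemma 3 then gives $K(\nu^{\hat\tau},\mu)\ge(1+4\gamma)J$.

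*Counting.* The sequence $\hat\tau$ is nondecreasing, has at most $d+1$ terms, and takes values in a set of at most $d+2$ elements. So it has at most $4^{d+1}$ possible values. We may assume $\gamma\le1/4$. By Lemma 2,
$$P_\mu\big(\hat\Delta_n\ge(1+\epsilon)t\big)\le2\{2\gamma^{-1}+(4/\gamma)^{d+1}\}\,e^{-(1-\gamma)(1+4\gamma)J}.$$
By (5), the prefactor is at most $e^{\gamma t/2}\le e^{\gamma J}$. Since $(1-\gamma)(1+4\gamma)\ge1+2\gamma$, the first inequality in (9) follows.

*Change of measure.* By compactness, some $\nu$ attains $J$. Under $P_\nu$, the log likelihood ratio $\ell(\nu)$ has mean $J$ and variance at most $CJ$, by (1) and (2). By (5) and Chebyshev's inequality, $P_\nu(\ell(\nu)>(1+\gamma/2)J)\le\beta/2$. Thus
$$E_\mu\varphi=E_\nu[\varphi e^{-\ell(\nu)}]\ge\tfrac\beta2e^{-(1+\gamma/2)J}\ge e^{-(1+\gamma)J},$$
where the last step uses (5) again. This proves (9), and with it part (c) and the upper bound in (b).

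By part (a), the test $1\{\hat\Delta_n\ge(1-\epsilon)t\}$ has power at least $1/2$ whenever $\Delta(\nu)\ge t$. The last display, with $\beta=1/2$, gives the lower bound in (b). □

### 5.2 Proof of Theorem 2

Take $t_n\equiv1$ for part (a). Otherwise let $t_n\to\infty$ with $t_n=o(n)$. Put
$$N_n=\sigma^2t_n/\delta_n^2=np_0(\delta_n/A)^{1/m}.$$
Then $\delta_n\to0$ and $N_n/t_n\to\infty$. Let $Z_n$ be the continuous function with $Z_n(0)=0$ and slope $(T_i-\eta_0)/\delta_n$ on $((i-k-1)/N_n,(i-k)/N_n]$. Let $f_n$ equal $(\mu_i-\eta_0)/\delta_n$ on the same interval.

Call a sequence of designs *regular* if the domains of the $f_n$ exhaust $\mathbb R$ and $f_n\to f$ locally uniformly. The number of covariates between $x_0$ and $x_0+u(\delta_n/A)^{1/m}$ is binomial, with mean asymptotic to $|u|N_n$. Any fixed relative deviation has probability exponentially small in $N_n$.

Since $f_n$ is monotone, a diagonal argument gives sets $\mathcal G_n$ of designs such that $t_n^{-1}\log P(\mathcal G_n^c)\to-\infty$ and every sequence drawn from them is regular. Limits that hold along all regular sequences hold uniformly over $\mathcal G_n$. We may therefore condition on a regular sequence of designs.

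The next two lemmas are proved in the appendix.

**Lemma 4.** *For each $\epsilon>0$ there is a neighbourhood of $\eta_0$ with the following property. If it contains both $\hat\mu_k$ and $\eta=\eta_0+v\delta_n$, then each $Q_n(\eta)$ lies within a factor $1\pm\epsilon$ of $t_n\mathcal Q(u\mapsto Z_n(u)-vu)$.*

**Lemma 5.** *Along a regular sequence of designs, the following hold.*

*(i) Given $\Lambda>0$, for all large $\Gamma$, then all large $M$, then all large $n$, the process $Z_n$ is $(\Gamma,M)$-confined with probability at least $1-e^{-\Lambda t_n}$.*

*(ii) On each $C[-M,M]$, $Z_n\to_d\mathbb X_m$ if $t_n\equiv1$, and $Z_n\to_pF$ if $t_n\to\infty$.*

*(iii) Let $t_n\to\infty$ and $z(u)=\int_0^uy$, where $y-f$ is bounded, piecewise continuous and compactly supported. For every $M$ and $\epsilon>0$,*
$$\liminf_{n\to\infty} t_n^{-1}\log P\Big(\sup_{[-M,M]}|Z_n-z|<\epsilon\Big)\ge-\tfrac12\int(y-f)^2.$$

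When $Z_n$ is confined, the proof of Lemma 1(iii) gives $|\hat\mu_k-\eta_0|\le(2\Gamma+1)\delta_n$. Lemma 4 then applies with a factor $1+o(1)$, uniformly for bounded $v$.

**Proof of part (a).** By the law of the iterated logarithm at zero, $L$ and $R$ are almost surely positive everywhere for $\mathbb X_m$ and for its restrictions. So $g$ is constant near zero. Lemmas 1(ii) and 5(ii) give joint convergence of the functionals computed on $[-M,M]$.

Almost surely, $\mathbb X_m$ is confined for some $\Gamma$ and all large $M$. By Lemmas 1(iii) and 5(i), the probability that restriction changes a functional of $\mathbb X_m$, or of $Z_n$ for large $n$, tends to zero as $M\to\infty$. Lemma 4 completes the proof of convergence.

For continuity of the law, write $W(u)=\omega u+W^\circ(u)$ on $[-M,M]$, where $\omega=(W(M)-W(-M))/(2M)$ is normal and independent of $W^\circ$. Given $W^\circ$, the restricted $\mathcal K$ is a nonnegative convex function of $\omega$ with exactly one zero. It takes each value at most twice, so its law has no atoms. Now let $M\to\infty$.

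**Proof of part (b).** Integration shows that (6) is equivalent to
$$\int_0^\infty\{2\kappa_m-(1+u^m)^2\}_+\,du=c_m.\tag{10}$$
We claim that $J_\mu(t_n)/t_n\to\kappa_m$ and $\rho_\mu(t_n)=O(1)$.

For $s>0$ and $u_0=(\xi s)^{1/m}$, let $\nu_i=\mu_i\vee(\eta_0+s\delta_n)$ when $i>k-u_0N_n$, and let $\nu_i=\mu_i$ otherwise. Then $\Delta(\nu)/t_n\to s^2u_0$. By (10),
$$\frac{2K(\nu,\mu)}{t_n}\to\int_0^{u_0}(s+u^m)^2du+c_ms^{2+1/m}=2\kappa_ms^2u_0.$$
Taking $s^2u_0$ slightly above 1 gives $\limsup J_\mu(t_n)/t_n\le\kappa_m$.

Next let $\nu\in\mathcal M$ have $K(\nu,\mu)\le2J_\mu(t_n)$. By symmetry, suppose that it has $u_1N_n>0$ violations on the left, and write $\nu_k=\eta_0+s\delta_n$. By (2) and monotonicity,
$$\int_{-u_1}^0f_n^2+\int_0^1(s-f_n)_+^2=O(1).$$
Thus $u_1$ and $s$ are uniformly bounded, and $\rho_\mu(t_n)=O(N_n\delta_n^2/t_n)=O(1)$.

Let $e(u)\in(0,s]$ be the value of $(\nu_i-\eta_0)/\delta_n$ at the rescaled position $-u$, for $0<u<u_1$. Expanding $K$ to second order gives, uniformly in $\nu$,
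$$\frac{2\{K(\nu,\mu)-\kappa_m\Delta(\nu)\}}{t_n}\ge\int_0^{u_1}\{(e+u^m)^2-2\kappa_me^2\}\,du+c_ms^{2+1/m}-o(1).$$
Since $2\kappa_m>1$, the integrand is concave in $e$. It is nonnegative at $e=0$, so on $[0,s]$ it is at least $-\{2\kappa_ms^2-(s+u^m)^2\}_+$. By (10), the right side of the display is at least $-o(1)$. This proves the claim.

The designs remain regular when $t_n$ is multiplied by a constant. Apply Theorem 1(b) with $t=t_n/(1\pm\epsilon)$ and let $\epsilon\downarrow0$. This gives the first limit.

For the second limit, let $b_j\to\infty$. By part (a), we can choose increasing $n_j\ge b_j^2$ such that
$$|P(\hat\Delta_{n_j}\ge b_j)-P(\mathbb K_m\ge b_j)|\le e^{-b_j^2}.$$
Now apply the first limit along $t_{n_j}=b_j$.

**Proof of part (c).** Let $z$ be as in Lemma 5(iii), with $\mathcal Q(z)>0$. For type W, also require $g(0)=g(0+)$. We first show that both bounds in (c) hold with
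$$\kappa'=\frac{\int(y-f)^2}{2\mathcal Q(z)}.\tag{11}$$

The rescaling $z\mapsto a^{m+1}z(\cdot/a)$ fixes $F$ and multiplies the numerator and denominator by $a^{2m+1}$. So we may assume $\mathcal Q(z)=1+\epsilon$. Take $\Lambda>(1+\epsilon)\kappa'$ in Lemma 5(i), with $\Gamma$ and $M$ large enough to confine $z$ as well.

By Lemmas 1 and 4, $Q_n\ge t_n$ for large $n$ whenever $Z_n$ is confined and close enough to $z$ on $[-M,M]$. By Lemma 5, this event has probability at least
$$\exp\{-((1+\epsilon)\kappa'+o(1))t_n\}-e^{-\Lambda t_n}.$$
Letting $\epsilon\downarrow0$ proves the first bound. The second follows by the diagonal argument of part (b), using $P(\mathcal Q(\mathbb X_m)\ge b)\ge\limsup_nP(Q_n\ge b)$.

It remains to choose paths. In each choice below, $y=f$ wherever it is not specified. Each $y$ is nondecreasing on both half-lines and has $L(1)=R(1)$, so (4) applies with $s=1$.

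*Types T, S and D.* Put $u_0=\xi^{1/m}$, and begin with $y=1$ on $(-u_0,1)$. Then $\mathcal T=u_0$, and $\int(y-f)^2=2\kappa_mu_0$ by (10). Now change $y$ to $1+\epsilon$ on $(-\epsilon,0)$ and to $0$ on $(0,\epsilon^2)$. We get $L(1)=R(1)=\epsilon^2$ and
$$\mathcal T=u_0+\epsilon^2,\qquad\int(y-f)^2=2\kappa_mu_0+\epsilon^2+o(\epsilon^2).$$
Since $2\kappa_m>1$, the ratio (11) is below $\kappa_m$ for small $\epsilon$. This also covers types S and D, because $\mathcal D\ge\mathcal S\ge\mathcal T$.

*Type W.* Take $y=1$ on $(-\epsilon,1)$ and let $\epsilon\downarrow0$. This gives $\kappa'=1/2$.

*Type V.* In the perturbation for type T, use $y=1/2$ on $(0,2\epsilon^2)$ in place of $y=0$ on $(0,\epsilon^2)$. Then $\mathcal V>0$, so both bounds hold for type V with some finite $\kappa'$. We use this in part (d).

*The case $m=1$.* The following paths give the stated constants.

| Type | $y$ on the left | $y$ on $(0,1)$ | $L(1)=R(1)$ | $\int(y-f)^2$ | $\mathcal Q$ |
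|---|---|---|---|---|---|
| D | $u+5/3$ on $(-1/3,0)$ | $(2+u)/3$ | $1/6$ | $29/27$ | $17/27$ |
| S | $u+3/2$ on $(-1/2,0)$ | $(u+1/2)\wedge1$ | $1/8$ | $31/24$ | $5/8$ |
| T | $u+3/2$ on $(-1/2,0)$ | $1\{u>1/8\}$ | $1/8$ | $259/192$ | $5/8$ |

**Proof of part (d).** Part (b) gives $q_n\sim t_n/\kappa_m$ for $\hat\Delta_n$, and then gives the probability of missing $\eta_0$. Part (c) and its proof give $q_n\ge(1-o(1))t_n/\kappa'$ for the other statistics.

At the path $F(u)-vu$, the functional $\mathcal V$ vanishes and all the others equal $c_m|v|^{2+1/m}$. By Lemmas 1, 4 and 5, $Q_n(\eta_0+v\delta_n)/t_n$ converges in probability to these values, uniformly for bounded $v$. All the lower bounds on measure follow.

Finally, $\Delta^+(\bar\mu)$ is nonincreasing in the hypothesized value and $\Delta^-(\bar\mu)$ is nondecreasing in it. Since $\hat\Delta_n$ is their maximum, its sublevel sets are intervals. The convergence just proved therefore locates both endpoints. □

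## 6 Appendix

**Proof of Lemma 1:** We have $L(s)=\max_{u\le0}(su-z(u))$ and $R(s)=\max_{u\ge0}(su-z(u))$. Thus $L(s)=R(s)$ exactly when the supporting line of slope $s$ touches $z$ at points $u_-\le0\le u_+$. This says that $s$ is a subgradient of the minorant at zero. The minorant then follows this line on $[u_-,u_+]$ and the one-sided minorants elsewhere. This gives the formula for $g$, and substitution gives (4).

For (ii), uniform convergence of functions implies uniform convergence of their minorants. The slopes then converge wherever the limiting minorant is differentiable. The integrands defining $\mathcal K,\mathcal T,\mathcal V$ are bounded by $g(0)^2\le(2\|z\|_\infty/M)^2$, so dominated convergence applies.

For (iii), put $s_0=2\Gamma+1$. If $|s|\le s_0$ and $|u|\ge M$, then $su-z(u)\le0$. So restriction leaves $L$ and $R$ unchanged on $[-s_0,s_0]$. Moreover,
$$L(s_0)\le\Gamma<s_0-\Gamma\le R(s_0),$$
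and likewise $R(-s_0)<L(-s_0)$. All roots therefore lie in $(-s_0,s_0)$ and are unchanged. For a root $s\ge0$, (4) can be written as
$$\mathcal K=-\int_0^s2aL'(a)\,da,\qquad\mathcal T-\mathcal K=\int_0^s2(s-a)R'(a)\,da,\qquad\mathcal S-\mathcal K=s\{R(s)-R(0)\}.$$
Hence the functionals of $z(u)-vu$ depend only on $L$ and $R$ between $v$ and $g(0)$. □

**Proof of Lemma 4:** Write $a_i=\hat\mu_i$ and $b_i=\hat\mu_i^\eta$. By Lemma 1(i), whenever $a_i\ne b_i$, the numbers $\eta,b_i,a_i,\hat\mu_k$ occur in this order or in its reverse. Let $\chi(x)=H(x')-H(\eta)$, where $x'$ is $x$ clipped to the interval between $\eta$ and $\hat\mu_k$.

The residuals of $a$ sum to zero on each of its level sets. The same holds for $b$, except at the level $\eta$, where $\chi$ vanishes. Hence
$$\sum\chi(a_i)(T_i-a_i)=\sum\chi(b_i)(T_i-b_i)=0,$$
and the same identities hold with $x-\eta$ in place of $\chi(x)$. Substitution gives
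$$2\log\lambda_n=2\sum\int_{b_i}^{a_i}\chi,\qquad\mathrm{RSS}=\sum\{(a_i-\eta)^2-(b_i-\eta)^2\},$$
$$S_{n,2}=\sum\chi(a_i)(a_i-b_i),\qquad-S_{n,1}=\sum\chi(b_i)(a_i-b_i).$$

Every summand here is nonnegative, as is every summand of $\hat\Delta_n$ and of the type T statistics. The nonzero summands involve only means between $\eta$ and $\hat\mu_k$. On that interval, $H'=1/(B''\circ H)$ is uniformly close to $\sigma^{-2}$.

Replacing $H'$ by $\sigma^{-2}$ and $B''$ by $\sigma^2$ thus changes each statistic by a factor close to one. Since $N_n\delta_n^2/\sigma^2=t_n$, the result is exactly $t_n\mathcal Q(u\mapsto Z_n(u)-vu)$. For the Wald statistic this identity holds by definition. □

**Proof of Lemma 5:** Fix $b\ge0$ and put $u_b=(b+1)^{1/m}$. The quantity
$$\log E\exp\{-\delta_n(T_i-\eta_0-b\delta_n)/\sigma^2\}$$
is nonincreasing in $\mu_i$. When $\mu_i=\eta_0+a\delta_n$ with $a$ bounded, it equals $(t_n/N_n)(b-a+\frac12+o(1))$. For large $n$ it is therefore at most $(b+1)t_n/N_n$ for all $i>k$, and at most zero for $i\ge k+u_bN_n$. The maximal inequality for exponential martingales gives
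$$P\Big(\min_{u\ge0}\{Z_n(u)-bu\}<-x\Big)\le\exp\{-t_n(x-(b+1)u_b)\}.$$
The same argument applies on the left. The same expansion also gives $\log E\exp\{t_nZ_n(\pm1)\}=O(t_n)$, which controls $Z_n(\pm1)$. Using the displayed bound first with $b=0$, $x=\Gamma$, and then with $b=2\Gamma+2$, $x=M$, proves (i).

On $[-M,M]$, the mean of $Z_n$ converges uniformly to $F$. The $T_i$ involved have variances tending uniformly to $\sigma^2$ and bounded absolute third moments. If $t_n\equiv1$, part (ii) is the invariance principle for triangular arrays. If $t_n\to\infty$, it follows from Kolmogorov's inequality, because $\operatorname{Var}Z_n(\pm M)=O(1/t_n)$.

For (iii), add $\delta_n(y-f)((i-k)/N_n)$ to the mean of $T_i$. Under the new law, Kolmogorov's inequality gives $Z_n\to_pz$ on $[-M,M]$. By (1), the log likelihood ratio of the new law to the old has mean $\{\frac12\int(y-f)^2+o(1)\}t_n$ and variance $O(t_n)$ under the new law. The change of measure used for (9) completes the proof. □
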